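\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem*{thm*}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{exmp}[thm]{Example}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\Rdd}{\mathbb{R}^{2d}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tco}{\mathcal{T}^1}
\newcommand{\hs}{\mathcal{T}^2}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\La}{\mathcal{L}}

\begin{document}
\title[Concentration of the spreading function]{Concentration of the spreading function: a weighted Lieb inequality and sharp bounds in high dimension}
\author{Claude}
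\date{Autonomous unpublished manuscript}

\begin{abstract}
Luef and Skrettingland gave a lower bound for the measure of a set in $\Rdd$ that carries a prescribed part of the spreading function of a trace class operator. We prove a bound that contains theirs, is strictly stronger in every dimension, and is optimal to second order as $d\to\infty$. For operators of trace class norm one, the least measure of a set carrying energy $1-\epsilon$ is $\exp(d+\Phi^{-1}(1-\epsilon)\sqrt d+o(\sqrt d))$, where $\Phi$ is the normal distribution function. Hence the Faber--Krahn inequality for the short-time Fourier transform with arbitrary windows, which is false as an exact inequality, holds up to an error that vanishes in high dimension. We also find the second order term for Hilbert--Schmidt normalized operators $S$ of any subexponential trace class norm. In the polynomial range it changes only when $\|S\|_{\tco}^2$ crosses an integer power of $d$.
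\end{abstract}
\maketitle

\section{Introduction}

This paper concerns two questions about linear filters: (i) How small can a region of phase space be if it carries most of the spreading function of an operator? (ii) How much smaller can it become if the operator is allowed a larger trace class norm? In Werner's quantum harmonic analysis \cite{Werner}, the spreading function of a trace class operator $S$ on $L^2(\Rd)$ is represented, up to a phase, by the \emph{Fourier--Wigner transform}
\[
\F_WS(z)=e^{-\pi i x\cdot\omega}\,\tr(\pi(-z)S),\qquad z=(x,\omega)\in\Rdd,
\]
where $\pi(z)\psi(t)=e^{2\pi i\omega\cdot t}\psi(t-x)$. For $S=\psi\otimes\varphi$ its modulus is that of the short-time Fourier transform (STFT) $V_\varphi\psi$.

Suppose that $\Omega\subset\Rdd$ has finite Lebesgue measure $\mu(\Omega)$ and that
\begin{equation}\label{eq:conc}
\iint_\Omega|\F_WS(z)|^2\,dz\ge 1-\epsilon
\end{equation}
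for some $0\le\epsilon<1$. Extending a theorem of Gr\"ochenig on the STFT \cite[Thm.~3.3.3]{Gro}, Luef and Skrettingland \cite[Thm.~4.1]{LS} deduced from Lieb's inequality \cite{Lieb} that for every $p>2$
\begin{equation}\label{eq:LS}
\mu(\Omega)\ge\Big(\frac p2\Big)^{2d/(p-2)}\lambda^{p/(p-2)},\qquad\text{where }\lambda=\frac{1-\epsilon}{\|S\|_{\tco}^2}.
\end{equation}
The right hand side never reaches $e^d$. If $0<\log(1/\lambda)=o(d)$, the best choice of $p$ gives
\begin{equation}\label{eq:LSasymp}
\log\mu(\Omega)\ge d-(1+o(1))\sqrt{2d\log(1/\lambda)}.
\end{equation}

Optimal bounds are known when the operator or the set is special. Nicola and Tilli \cite{NT} proved a Faber--Krahn inequality for $S=\psi\otimes\varphi$ with a Gaussian window $\varphi$: Gaussian signals and balls are optimal. Gr\"ochenig and Nicola \cite{GN} showed that Gaussians are optimal among the operators $\psi\otimes\psi$ when $\Omega$ is a centered ball. They also showed that the Faber--Krahn inequality fails for these operators on general sets, already for $d=1$. For general operators there is the sharp Hausdorff--Young inequality of Qiu and Xiong \cite{QX}. Used in place of Lieb's inequality, it improves \eqref{eq:LS} for large trace class norms, but the resulting bound is at most $(e^2/4)^d$.

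Our first result holds for all operators and all sets. For $0\le\zeta<1$, let $\Gamma_\zeta$ be the law of $(X,\zeta X+\sqrt{1-\zeta^2}X')$, where $X,X'$ are independent standard Gaussian vectors in $\Rd$.

\begin{thm*}
Assume \eqref{eq:conc}. For every $p>2$ and every Borel function $\eta:\Rdd\to[0,1]$ that is not almost everywhere zero,
\begin{equation}\label{eq:main}
\mu(\Omega)\ge\Big(\frac p2\Big)^{2d/(p-2)}
\left(\frac{\big(\sqrt\lambda-\|1-\eta\|_{L^2(\Gamma_0)}\big)_+}{\|\eta\|_{L^p(\Gamma_{1-2/p})}}\right)^{2p/(p-2)}.
\end{equation}
\end{thm*}

The choice $\eta=1$ is \eqref{eq:LS}. For every $d\ge1$ and $0<\lambda<1$, another choice is strictly better than \eqref{eq:LS} with the optimal $p$ (proposition \ref{prop:strict}).

In high dimension the same method answers both questions to second order. For $K\ge1$, let $M_d(\epsilon,K)$ be the infimum of $\mu(\Omega)$ over all $S$ and $\Omega$ that satisfy \eqref{eq:conc} and
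\[
\|S\|_{\hs}\le1,\qquad\|S\|_{\tco}\le K.
\]
The first condition says that the total energy of $\F_WS$ is at most one. It is automatic for $K=1$, so $M_d(1-\lambda,1)$ is the best possible right hand side in \eqref{eq:LS}. Let $\Phi$ be the standard normal distribution function and let $H_j$ be the Hermite polynomials that are orthonormal with respect to $d\Phi$. For $n\ge0$ and $0<c\le\infty$ put
\begin{equation}\label{eq:Phin}
\Phi_{n,c}(t)=\max\Big\{\int_{-\infty}^t\Big|\sum_{j=0}^nc_jH_j\Big|^2d\Phi\ :\ c_j\in\mathbb C,\ \sum_{j=0}^n|c_j|^2\le1,\ |c_n|^2\le c\Big\}.
\end{equation}

\begin{thm*}
Fix $0<\epsilon<1$, let $K_d\ge1$ and let $d\to\infty$.
\begin{enumerate}
\item $\log M_d(\epsilon,1)=d+\Phi^{-1}(1-\epsilon)\sqrt d+O(d^{1/3}\log^{2/3}d)$.
\item If $K_d^2=o(d^{n+1})$ and $n!K_d^2/d^n\to c\in(0,\infty]$ for an integer $n\ge0$, then
\[
\log M_d(\epsilon,K_d)=d+\Phi_{n,c}^{-1}(1-\epsilon)\sqrt d+o(\sqrt d).
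\]
\item If $\kappa_d=\log K_d^2$ satisfies $\kappa_d/\log d\to\infty$ and $\kappa_d=o(d)$, then
\[
\log M_d(\epsilon,K_d)=d-(2+o(1))\sqrt{\frac{d\,\kappa_d}{\log(d/\kappa_d)}}.
\]
\end{enumerate}
\end{thm*}

Since $\Phi^{-1}(\lambda)>-\sqrt{2\log(1/\lambda)}$, part (1) improves \eqref{eq:LS} by a factor exponential in $\sqrt d$ for each fixed $\lambda\in(0,1)$. For $\lambda>1/2$ it reverses the sign of the second term. We also treat $\epsilon$ as small as $e^{-o(d)}$, and we deduce an asymptotic Faber--Krahn inequality for all windows and all mixed-state localization operators.

Part (2) shows that the trace class norm enters quite differently from what \eqref{eq:LSasymp} suggests. It has no effect on the term of order $\sqrt d$ as long as $\|S\|_{\tco}^2=o(d)$, and beyond that the term is constant on each range $d^n\ll K_d^2\ll d^{n+1}$. To our knowledge the second order term was not known before, even for rank-one operators. We do not determine $M_d$ in a fixed dimension, or for trace class norms that are exponential in $d$.

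The proofs use several earlier ideas. As in Lieb's proof \cite{Lieb}, we apply the Babenko--Beckner inequality in the frequency variable. Lieb then uses the sharp Young inequality. We replace that step by a transport argument modeled on Barthe's proof of Young's inequality \cite{Barthe} and Rioul's proof of the entropy power inequality \cite{Rioul}, and we keep the transport maps in the final estimate as a weight. For parts (2) and (3) we average a kernel of small trace class norm to obtain a function close to a polynomial of low degree. This is a spherical version of a device of Razborov from quantum communication complexity \cite{Raz}.

\section{Notation and terminology}

We write $\tco$ and $\hs$ for the trace class and Hilbert--Schmidt operators on $L^2(\Rd)$, and $\psi\otimes\varphi$ for the operator with kernel $\psi(x)\overline{\varphi(y)}$. The STFT is $V_\varphi\psi(z)=\langle\psi,\pi(z)\varphi\rangle$, and $\chi_\Omega$ is the characteristic function of $\Omega$. The Hermite functions are $h_\alpha$, with $h_0(t)=2^{d/4}e^{-\pi|t|^2}$. The standard Gaussian density on $\Rd$ is $\gamma$.

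The ball $B(R)=\{z\in\Rdd:\pi|z|^2\le R\}$ has measure $R^d/d!$ for $R\ge0$ and is empty for $R<0$. Hence
\begin{equation}\label{eq:ball}
\mu(B(d+b))\le e^{d+b}\qquad(b\in\R).
\end{equation}
Most statements will be proved for the quantity
\[
\Lambda_d(b,K)=\sup\Big\{\iint_\Omega|\F_WS|^2dz:\ \|S\|_{\hs}\le1,\ \|S\|_{\tco}\le K,\ \mu(\Omega)\le e^{d+b}\Big\}.
\]
It is related to $M_d$ by the implications
\begin{equation}\label{eq:LM}
\begin{aligned}
\Lambda_d(b,K)<1-\epsilon&\ \Longrightarrow\ \log M_d(\epsilon,K)\ge d+b,\\
\Lambda_d(b,K)>1-\epsilon&\ \Longrightarrow\ \log M_d(\epsilon,K)\le d+b.
\end{aligned}
\end{equation}

\section{Preliminaries}

\subsection{The Fourier--Wigner transform of a kernel}
If $S$ has integral kernel $k$, then
\begin{equation}\label{eq:kernel}
\F_WS(x,\omega)=e^{-\pi ix\cdot\omega}\int_{\Rd}k(t+x,t)e^{-2\pi i\omega\cdot t}\,dt.
\end{equation}
Read as a partial Fourier transform, the right hand side defines a unitary map $k\mapsto\F_Wk$ on $L^2(\Rdd)$. In particular $\|\F_WS\|_{L^2}=\|S\|_{\hs}\le\|S\|_{\tco}$. We will use the Babenko--Beckner inequality \cite{Beckner}: if $2<p<\infty$ and $r=p/(p-1)$, then
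\begin{equation}\label{eq:beckner}
\|\hat f\|_{L^p(\Rd)}^p\le\Big(\frac{r^{p-1}}p\Big)^{d/2}\|f\|_{L^r(\Rd)}^p.
\end{equation}

\subsection{Regular operators and Knothe maps}\label{sec:knothe}
Let $V_N$ be the span of the $h_\alpha$ with $|\alpha|\le N$. We call $S$ \emph{regular} if, for some $N$, it maps $V_N$ bijectively onto itself and vanishes on $V_N^\perp$. Regular operators are dense in $\tco$: compress to $V_N$ and perturb the resulting matrix. After a rescaling it follows that the supremum defining $\Lambda_d(b,K)$ may be restricted to regular operators.

Let $S=\sum_ls_l\,\psi_l\otimes\varphi_l$ be the singular value decomposition of a regular operator with kernel $k$, and define the probability densities
\[
\rho_1=\frac1{\|S\|_{\tco}}\sum_ls_l|\psi_l|^2,\qquad\rho_2=\frac1{\|S\|_{\tco}}\sum_ls_l|\varphi_l|^2.
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:dom}
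|k(x,y)|^2\le\|S\|_{\tco}^2\,\rho_1(x)\rho_2(y).
\end{equation}
Both $\{\psi_l\}$ and $\{\varphi_l\}$ span $V_N$, which contains $h_0$. So each $\rho_i$ is a strictly positive polynomial times a Gaussian.

For a density $\rho$ of this form, let $\rho^{(j)}$ be its marginal in the first $j$ variables, with $\rho^{(0)}=1$. The \emph{Knothe map} \cite{Knothe} of $\rho$ is $T=(T^1,\dots,T^d)$, where
\[
T^j(x)=\Phi^{-1}\Big(\int_{-\infty}^{x_j}\frac{\rho^{(j)}(x_1,\dots,x_{j-1},s)}{\rho^{(j-1)}(x_1,\dots,x_{j-1})}\,ds\Big).
\]
The function $T^j$ is smooth, depends only on $x_1,\dots,x_j$, and is an increasing bijection of $\R$ in $x_j$, with $\Phi'(T^j)\partial_jT^j=\rho^{(j)}/\rho^{(j-1)}$. Hence $T$ is a diffeomorphism of $\Rd$ and
\begin{equation}\label{eq:jac}
\rho=\gamma(T)\prod_{j=1}^d\partial_jT^j.
\end{equation}
We write $T_1,T_2$ for the Knothe maps of $\rho_1,\rho_2$. The map $(x,y)\mapsto(T_1(x),T_2(y))$ sends the measure $\rho_1(x)\rho_2(y)\,dx\,dy$ to $\Gamma_0$.

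\subsection{Sums of independent random variables}\label{sec:prob}
Let $X,X'$ be as in the introduction, let $Y_d=-X\cdot X'$, and let $Z_d$ be a sum of $d$ independent exponential variables of mean one. Both $Y_d$ and $Z_d-d$ are sums of $d$ independent, identically distributed variables with mean zero, variance one and a finite moment generating function near $0$. The moderate deviation theorem \cite[Thm.~3.7.1]{DZ} therefore gives
\begin{equation}\label{eq:mdp}
\log\Prob(Y_d>t\sqrt d)\sim\log\Prob(Z_d>d+t\sqrt d)\sim-t^2/2\qquad\text{if }t\to\infty,\ t=o(\sqrt d).
\end{equation}
Moreover, there is an absolute constant $C$ such that for all $t\in\R$
\begin{equation}\label{eq:clt}
|\Prob(Y_d\le t\sqrt d)-\Phi(t)|\le\sqrt{2/d},\qquad|\Prob(Z_d\le d+t\sqrt d)-\Phi(t)|\le C/\sqrt d.
\end{equation}
The second bound is the Berry--Esseen theorem. For the first, condition on $X$ to get $\Prob(Y_d\le t\sqrt d)=\E\,\Phi(t/s)$ with $s=|X|/\sqrt d$. Then use
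\[
|\Phi(t/s)-\Phi(t)|\le\min(\tfrac12,|\log s|)\le|s^2-1|
\]
and $\E|s^2-1|^2=2/d$. We also need the standard Chernoff bound
\begin{equation}\label{eq:chi}
\Prob\big(\big||X|^2-d\big|>\delta d\big)\le2e^{-d\delta^2/8}\qquad(0<\delta<1).
\end{equation}

\subsection{Orthogonal polynomials}
The classical facts quoted in this subsection are found in \cite{Szego,AAR}. The polynomials $H_j$ satisfy $\xi H_j=\sqrt{j+1}\,H_{j+1}+\sqrt j\,H_{j-1}$, and $H_j$ has leading coefficient $1/\sqrt{j!}$.

\subsubsection{Laguerre polynomials}
Let $\Pi_j$ be the projection onto the span of the $h_\alpha$ with $|\alpha|=j$. Its rank is $N_j=\binom{d+j-1}{j}$. The normalized Laguerre polynomials $\La_j=L_j^{(d-1)}/\sqrt{N_j}$ are orthonormal for the law of $Z_d$, and
\begin{equation}\label{eq:lagrec}
(s-d)\La_j(s)=2j\La_j(s)-\sqrt{(j+1)(j+d)}\,\La_{j+1}(s)-\sqrt{j(j+d-1)}\,\La_{j-1}(s).
\end{equation}
It follows that $(-1)^j\La_j(d+\xi\sqrt d)\to H_j(\xi)$ coefficientwise as $d\to\infty$. The next lemma provides all our examples.

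\begin{lem}\label{lem:radial}
Let $S=\sum_jc_jN_j^{-1/2}\Pi_j$ be a finite sum. Then $\|S\|_{\hs}^2=\sum|c_j|^2$, $\|S\|_{\tco}=\sum|c_j|\sqrt{N_j}$, and
\[
\iint_{B(R)}|\F_WS|^2\,dz=\E\Big[\Big|\sum_jc_j\La_j(Z_d)\Big|^2\chi_{\{Z_d\le R\}}\Big].
\]
\end{lem}
\begin{proof}
The norms are read off from the eigenvalues. In dimension one, $\F_W(h_j\otimes h_j)(z)=L_j^{(0)}(\pi|z|^2)e^{-\pi|z|^2/2}$ by \cite[Thm.~1.104]{Folland}. The generating function of the Laguerre polynomials gives $\sum_{|\alpha|=j}\prod_iL^{(0)}_{\alpha_i}(s_i)=L_j^{(d-1)}(\sum_is_i)$, so $\F_W\Pi_j(z)=L_j^{(d-1)}(\pi|z|^2)e^{-\pi|z|^2/2}$. Finally, under the measure $e^{-\pi|z|^2}dz$ the variable $\pi|z|^2$ has the law of $Z_d$.
\end{proof}

\subsubsection{Gegenbauer polynomials}\label{sec:geg}
Let $\nu_d$ be the probability measure on $[-1,1]$ with density proportional to $(1-\theta^2)^{(d-3)/2}$. For $d\ge3$, let $G_j$ be its orthogonal polynomials, normalized by $G_j(1)=1$. The spherical harmonics of degree $j$ on $\mathbb S^{d-1}$ form a space of dimension $D_j=\binom{d+j-2}{j}+\binom{d+j-3}{j-1}$. This number increases with $j$, and $D_j\sim d^j/j!$ for fixed $j$. With respect to the uniform probability measure on the sphere, the projection $E_j$ onto this space has kernel $D_jG_j(u\cdot v)$.

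The polynomials $\tilde G_j=\sqrt{D_j}\,G_j$ are orthonormal in $L^2(\nu_d)$, and
\begin{equation}\label{eq:gegrec}
\theta\tilde G_j=\tau_{j+1}\tilde G_{j+1}+\tau_j\tilde G_{j-1},\qquad
\tau_j^2=\frac{j(j+d-3)}{(2j+d-2)(2j+d-4)}\le\frac jd,
\end{equation}
with $\tau_0=0$. In particular $\tilde G_j(\xi/\sqrt d)\to H_j(\xi)$ coefficientwise. Laplace's formula
\begin{equation}\label{eq:laplace}
G_j(\theta)=\int\big(\theta+iy\sqrt{1-\theta^2}\big)^j\,d\nu_{d-1}(y)
\end{equation}
shows that $|G_j|\le1$ on $[-1,1]$.

\begin{lem}\label{lem:moments}
Let $d\ge3$ and let $q$ be a real polynomial of degree at most $2m$ that is nonnegative on $[-1,1]$. For every integer $l\ge1$,
\[
\int\theta^{2l}q\,d\nu_d\le\Big(\frac{4(m+l)}d\Big)^l\int q\,d\nu_d.
\]
\end{lem}
\begin{proof}
If $\deg A\le m$, then \eqref{eq:gegrec} gives $\|\theta A\|\le2\sqrt{(m+1)/d}\,\|A\|$ in $L^2(\nu_d)$. Iterating $l$ times proves the lemma for $q=A^2$. In general the Markov--Luk\'acs theorem \cite[Thm.~1.21.1]{Szego} gives $q=A^2+(1-\theta^2)B^2$ with $\deg A,\deg B\le m$. Since $(1-\theta^2)\,d\nu_d$ is a multiple of $d\nu_{d+2}$, the second term is covered by the first case in dimension $d+2$.
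\end{proof}

\section{A weighted version of Lieb's inequality}

Lieb's inequality gives $\|\F_WS\|_{L^p}^p\le(2/p)^d\|S\|_{\tco}^p$. The next proposition shows how much a part of the kernel of $S$ can contribute to this bound.

\begin{prop}\label{prop:lieb}
Let $\rho_i,T_i$ be as in section \ref{sec:knothe}, let $p>2$ and put $\zeta=1-2/p$. Let $\eta\ge0$ be a bounded Borel function on $\Rdd$, and let $\ell$ be a measurable kernel with
\[
|\ell(x,y)|\le\sqrt{\rho_1(x)\rho_2(y)}\;\eta(T_1(x),T_2(y)).
\]
Then
\[
\iint_{\Rdd}|\F_W\ell|^p\,dz\le\Big(\frac2p\Big)^d\int\eta^p\,d\Gamma_\zeta.
\]
\end{prop}
\begin{proof}
Let $r=p/(p-1)$, so that $2/p=1-\zeta$ and $2/r=1+\zeta$. For $(\xi,\xi')\in\Rd\times\Rd$ we use the orthogonal coordinates
\[
u=\frac{\xi-\xi'}{\sqrt2},\qquad v=\frac{\xi+\xi'}{\sqrt2}.
\]
Under $\Gamma_\zeta$ these are independent centered Gaussian vectors with covariances $(2/p)I$ and $(2/r)I$. Define
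\[
W=r^{d/2}\exp\Big(\frac{|u|^2-(r-1)|v|^2}4\Big).
\]

Fix $x\in\Rd$. We regard $u,v,W,\eta$ as functions of $t\in\Rd$ by substituting $\xi=T_1(t+x)$ and $\xi'=T_2(t)$, and we put $R(t)=\rho_1(t+x)\rho_2(t)$. The component $v^j$ depends only on $t_1,\dots,t_j$, and
\[
\partial_jv^j=\frac{\partial_jT_1^j(t+x)+\partial_jT_2^j(t)}{\sqrt2}\ge\sqrt{2\,\partial_jT_1^j(t+x)\,\partial_jT_2^j(t)}>0.
\]
So $t\mapsto v$ is injective, with Jacobian $J=\prod_j\partial_jv^j$. By \eqref{eq:jac},
\[
\sqrt R\le(4\pi)^{-d/2}e^{-(|u|^2+|v|^2)/4}J.
\]
The dependence on $u$ cancels when we multiply by $W$, and a change of variables gives
\begin{equation}\label{eq:slice}
\int_{\Rd}\sqrt R\,W\,dt\le\Big(\frac r{4\pi}\Big)^{d/2}\int_{\Rd}e^{-r|v|^2/4}J\,dt\le1.
\end{equation}
Now $\sqrt R\,\eta=(\sqrt R\,W)^\zeta(R\,\eta^pW^{2-p})^{1/p}$ and $1/r=\zeta+1/p$. H\"older's inequality and \eqref{eq:slice} yield
\[
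\Big(\int_{\Rd}|\ell(t+x,t)|^r\,dt\Big)^{p/r}\le\int_{\Rd}R\,\eta^pW^{2-p}\,dt.
\]

Apply \eqref{eq:beckner} to \eqref{eq:kernel} and integrate in $x$. Since the Knothe maps send $\rho_1(x)\rho_2(y)\,dx\,dy$ to $\Gamma_0$, we obtain
\[
\iint_{\Rdd}|\F_W\ell|^p\,dz\le\Big(\frac{r^{p-1}}p\Big)^{d/2}\int\eta^pW^{2-p}\,d\Gamma_0.
\]
From $(p-2)(r-1)=2-r$ we get
\[
W^{2-p}\,d\Gamma_0=r^{(2-p)d/2}(2\pi)^{-d}e^{-p|u|^2/4-r|v|^2/4}\,du\,dv=\Big(\frac{4r^{1-p}}{p}\Big)^{d/2}d\Gamma_\zeta.
\]
The product of the two constants is $(2/p)^d$.
\end{proof}

\section{Uncertainty principles for the spreading function}

\subsection{A bound in every dimension}
We split the kernel of $S$ in two. One part is estimated by Plancherel's theorem and the other by proposition \ref{prop:lieb}.

\begin{thm}\label{thm:main}
Let $S\in\tco$ and $\Omega$ satisfy \eqref{eq:conc}, and put $\lambda=(1-\epsilon)/\|S\|_{\tco}^2$. Then \eqref{eq:main} holds for every $p>2$ and every Borel function $\eta:\Rdd\to[0,1]$ that is not almost everywhere zero.
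\end{thm}
\begin{proof}
Suppose first that $S$ is regular with kernel $k$, and let $\ell(x,y)=k(x,y)\eta(T_1(x),T_2(y))$. By \eqref{eq:dom}, $\|k-\ell\|_{L^2}\le\|S\|_{\tco}\|1-\eta\|_{L^2(\Gamma_0)}$. H\"older's inequality on $\Omega$ and proposition \ref{prop:lieb}, applied to $\ell/\|S\|_{\tco}$, then give
\[
\|\F_WS\|_{L^2(\Omega)}\le\|S\|_{\tco}\Big(\|1-\eta\|_{L^2(\Gamma_0)}+\mu(\Omega)^{\frac{p-2}{2p}}\Big(\frac2p\Big)^{d/p}\|\eta\|_{L^p(\Gamma_{1-2/p})}\Big).
\]
The factor in parentheses does not depend on $S$, so by density the inequality holds for all $S\in\tco$. The left hand side is at least $\sqrt{1-\epsilon}$, and we solve for $\mu(\Omega)$.
\end{proof}

\begin{prop}\label{prop:strict}
For every $d\ge1$ and $0<\lambda<1$ there are $p$ and $\eta$ for which the right hand side of \eqref{eq:main} is strictly larger than the supremum over $p>2$ of the right hand side of \eqref{eq:LS}.
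\end{prop}
\begin{proof}
In terms of $\zeta=1-2/p\in(0,1)$, the logarithm of the right hand side of \eqref{eq:LS} is
\[
\Xi(\zeta)=\frac{\log\lambda-d(1-\zeta)\log(1-\zeta)}\zeta.
\]
The function $\zeta^2\Xi'(\zeta)=d(\zeta+\log(1-\zeta))-\log\lambda$ decreases from a positive value to $-\infty$. Hence $\Xi$ has a unique maximum, at which
\begin{equation}\label{eq:opt}
\lambda=\big((1-\zeta)e^\zeta\big)^d,\qquad\Xi(\zeta)=d+d\log(1-\zeta).
\end{equation}
Fix this $\zeta$ and the corresponding $p$, and let $D=d\Gamma_\zeta/d\Gamma_0$. A Gaussian integral gives $\int D\,d\Gamma_\zeta=\|D\|_{L^2(\Gamma_0)}^2=(1-\zeta^2)^{-d}$, so that
\[
\lambda\|D\|_{L^2(\Gamma_0)}^2=\Big(\frac{e^\zeta}{1+\zeta}\Big)^d>1.
\]
Thus $g=\min(D,N)$ satisfies $\sqrt\lambda\int g\,d\Gamma_\zeta>\|g\|_{L^2(\Gamma_0)}$ if $N$ is large. For $\eta=1-sg$ with small $s>0$, the quotient in \eqref{eq:main} equals
\[
\sqrt\lambda+s\Big(\sqrt\lambda\int g\,d\Gamma_\zeta-\|g\|_{L^2(\Gamma_0)}\Big)+O(s^2)>\sqrt\lambda.\qedhere
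\]
\end{proof}

\begin{rem}
If $\log(1/\lambda)=o(d)$, then \eqref{eq:opt} gives $\zeta\sim\sqrt{2\log(1/\lambda)/d}$. This proves \eqref{eq:LSasymp}.
\end{rem}

\subsection{The optimal bound in high dimension}
For large $d$ we take $\eta$ to be the characteristic function of a set $\{-\xi\cdot\xi'>a\}$. Given a regular operator, put
\[
Y(x,y)=-T_1(x)\cdot T_2(y).
\]

\begin{prop}\label{prop:compare}
Let $S$ be regular with kernel $k$, $\|S\|_{\hs}\le1$ and $\|S\|_{\tco}\le K$. If $\mu(\Omega)\le e^{d+b}$ and $0<\zeta<1$, then
\[
\iint_\Omega|\F_WS|^2\,dz\le\iint_{\{Y\le b+3d\zeta^2\}}|k(x,y)|^2\,dx\,dy+2Ke^{-d\zeta^3}.
\]
\end{prop}
\begin{proof}
Let $a=b+3d\zeta^2$, $\ell=k\chi_{\{Y>a\}}$ and $p=2/(1-\zeta)$. In the coordinates of proposition \ref{prop:lieb} we have $-\xi\cdot\xi'=(|u|^2-|v|^2)/2$. Markov's inequality with $s=\zeta/(1-\zeta)$ gives
\[
\Gamma_\zeta\{-\xi\cdot\xi'>a\}\le e^{-sa}\big[(1-s(1-\zeta))(1+s(1+\zeta))\big]^{-d/2}=e^{-sa}(1+\zeta^2)^{-d/2}.
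\]
By H\"older's inequality, \eqref{eq:dom} and proposition \ref{prop:lieb},
\[
\iint_\Omega|\F_W\ell|^2\,dz\le\mu(\Omega)^\zeta\|\F_W\ell\|_{L^p}^2\le K^2\exp\big(\zeta(d+b-a)+d\,g(\zeta)\big),
\]
where $g(\zeta)=(1-\zeta)\log(1-\zeta)-\frac12(1-\zeta)\log(1+\zeta^2)$. We have
\[
(1-\zeta)\log(1-\zeta)=-\zeta+\sum_{j\ge2}\frac{\zeta^j}{j(j-1)}\le-\zeta+\frac{\zeta^2}2+\frac{\zeta^3}6+\frac{\zeta^4}3
\]
and $\log(1+\zeta^2)\ge\zeta^2-\zeta^4/2$. Therefore
\[
g(\zeta)\le-\zeta+\zeta^3\Big(\frac23+\frac\zeta3+\frac{\zeta(1-\zeta)}4\Big)\le-\zeta+\zeta^3,
\]
and $\|\F_W\ell\|_{L^2(\Omega)}\le Ke^{-d\zeta^3}$.

The numbers $A=\|\F_WS\|_{L^2(\Omega)}$ and $A'=\|k-\ell\|_{L^2}$ lie in $[0,1]$, and we have shown that $A\le A'+Ke^{-d\zeta^3}$. Hence $A^2\le A'^2+2Ke^{-d\zeta^3}$.
\end{proof}

\begin{thm}\label{thm:clt}
\begin{enumerate}
\item For $d\ge2$, $S\in\tco$ and $0<\mu(\Omega)<\infty$,
\[
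\iint_\Omega|\F_WS|^2\,dz\le\|S\|_{\tco}^2\left(\Phi\Big(\frac{\log\mu(\Omega)-d+3(d\log^2d)^{1/3}}{\sqrt d}\Big)+\frac3{\sqrt d}\right).
\]
\item For fixed $0<\epsilon<1$,
\[
\log M_d(\epsilon,1)=d+\Phi^{-1}(1-\epsilon)\sqrt d+O(d^{1/3}\log^{2/3}d).
\]
\item If $\epsilon_d\to0$ and $\log(1/\epsilon_d)=o(d)$, then
\[
\log M_d(\epsilon_d,1)=d+(1+o(1))\sqrt{2d\log(1/\epsilon_d)}.
\]
\end{enumerate}
\end{thm}
\begin{proof}
For all $b\in\R$ and $0<\zeta<1$ we have
\begin{equation}\label{eq:sandwich}
\Prob(Z_d\le d+b)\le\Lambda_d(b,1)\le\Prob(Y_d\le b+3d\zeta^2)+2e^{-d\zeta^3}.
\end{equation}
The first inequality follows from \eqref{eq:ball} and lemma \ref{lem:radial} with $S=\Pi_0$. The second follows from proposition \ref{prop:compare} and \eqref{eq:dom}, because $Y$ has the law of $Y_d$ under $\rho_1(x)\rho_2(y)\,dx\,dy$.

Choose $d\zeta^3=\log d$. By \eqref{eq:clt} and $\sqrt{2/d}+2/d\le3/\sqrt d$,
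\begin{equation}\label{eq:two}
\Phi\Big(\frac b{\sqrt d}\Big)-\frac C{\sqrt d}\le\Lambda_d(b,1)\le\Phi\Big(\frac{b+3(d\log^2d)^{1/3}}{\sqrt d}\Big)+\frac3{\sqrt d}.
\end{equation}
Part (1) follows by homogeneity, and part (2) by \eqref{eq:LM}.

For part (3) let $L=\log(1/\epsilon_d)$, $d\zeta^3=L$ and $b=\beta\sqrt{2dL}$ with $\beta>0$ fixed. Then $3d\zeta^2=3d^{1/3}L^{2/3}=o(b)$, so \eqref{eq:sandwich} and \eqref{eq:mdp} give
\[
\epsilon_d^{\beta^2+o(1)}-2\epsilon_d\le1-\Lambda_d(b,1)\le\epsilon_d^{\beta^2+o(1)}.
\]
For large $d$, the middle term is therefore larger than $\epsilon_d$ if $\beta<1$ and smaller than $\epsilon_d$ if $\beta>1$. Now apply \eqref{eq:LM}.
\end{proof}

\section{The dependence on the trace class norm}

For $K>1$ the pointwise bound \eqref{eq:dom} loses a factor $K^2$ in the main term of proposition \ref{prop:compare}. We avoid this loss by studying the distribution of the angle between $T_1(x)$ and $T_2(y)$.

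\subsection{Reduction to one variable}
Let $d\ge3$. Given a regular operator with kernel $k$, define almost everywhere
\[
u(x)=\frac{T_1(x)}{|T_1(x)|},\qquad v(y)=-\frac{T_2(y)}{|T_2(y)|},\qquad\Theta(x,y)=u(x)\cdot v(y).
\]

\begin{lem}\label{lem:angle}
The image of the measure $|k|^2\,dx\,dy$ under $\Theta$ is $\phi\,d\nu_d$, where $\phi=\sum_{j\ge0}\alpha_jG_j$ is continuous and nonnegative on $[-1,1]$, the $\alpha_j$ are real, and
\[
\alpha_0=\|S\|_{\hs}^2,\qquad\sum_{j\ge0}|\alpha_j|\le\|S\|_{\tco}^2.
\]
\end{lem}
\begin{proof}
With the notation of section \ref{sec:knothe}, put
\[
f_{lm}=\sqrt{s_ls_m}\,\frac{\psi_l\overline{\psi_m}}{\rho_1},\qquad g_{lm}=\sqrt{s_ls_m}\,\frac{\varphi_l\overline{\varphi_m}}{\rho_2}.
\]
Then $\sum_{l,m}|f_{lm}|^2=\sum_{l,m}|g_{lm}|^2=\|S\|_{\tco}^2$ at every point, and
\[
|k(x,y)|^2=\sum_{l,m}f_{lm}(x)\overline{g_{lm}(y)}\,\rho_1(x)\rho_2(y).
\]
The vectors $u$ and $v$ are uniformly distributed on $\mathbb S^{d-1}$ under $\rho_1$ and $\rho_2$, respectively. Let $\tilde f_{lm}\in L^2(\mathbb S^{d-1})$ be the conditional expectation of $f_{lm}$ given $u$, and let $\tilde g_{lm}$ be that of $g_{lm}$ given $v$. Define
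\[
\alpha_j=D_j\iint G_j(\Theta)|k|^2\,dx\,dy=\sum_{l,m}\langle E_j\tilde f_{lm},E_j\tilde g_{lm}\rangle.
\]
The projections $E_j$ are mutually orthogonal and conditional expectation is a contraction on $L^2$. By the Cauchy--Schwarz inequality,
\[
\sum_j|\alpha_j|\le\Big(\sum_{l,m}\|\tilde f_{lm}\|^2\Big)^{1/2}\Big(\sum_{l,m}\|\tilde g_{lm}\|^2\Big)^{1/2}\le\|S\|_{\tco}^2.
\]
Hence the series for $\phi$ converges uniformly. Each $G_j$ has integral $\alpha_j/D_j$ against both $\phi\,d\nu_d$ and the image measure. So the two measures are equal, and $\phi\ge0$ by continuity.
\end{proof}

\begin{prop}\label{prop:reduce}
Let $K_d\ge1$ with $\log K_d=o(d)$, and let $b_d\in\R$. For large $d$ there are numbers
\[
a_d=(1+o(1))\Big(b_d+3\big(d\log^2(dK_d)\big)^{1/3}\Big)
\]
and nonnegative functions $\phi_d=\sum_j\alpha_jG_j$ on $[-1,1]$, with $\alpha_0\le1$ and $\sum_j|\alpha_j|\le K_d^2$, such that
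\[
\Lambda_d(b_d,K_d)\le\int_{\{\theta\le a_d/d\}}\phi_d\,d\nu_d+o(1).
\]
\end{prop}
\begin{proof}
Choose a regular $S$ and a set $\Omega$ that come within $1/d$ of the supremum $\Lambda_d(b_d,K_d)$. Apply proposition \ref{prop:compare} with $d\zeta^3=\log(dK_d)$. Writing $a=b_d+3d\zeta^2$, we get
\[
\Lambda_d(b_d,K_d)\le\iint_{\{Y\le a\}}|k|^2\,dx\,dy+\frac3d.
\]
Let $\delta=(8\log(dK_d^2)/d)^{1/2}$, which tends to zero. By \eqref{eq:dom} and \eqref{eq:chi}, the set where $|T_1(x)|^2$ or $|T_2(y)|^2$ differs from $d$ by more than $\delta d$ has mass at most $4/d$ under $|k|^2\,dx\,dy$. Since $Y=|T_1||T_2|\Theta$, outside this set the inequality $Y\le a$ implies $\Theta\le(a+2\delta|a|)/d$, provided $\delta\le1/2$. Take $a_d=a+2\delta|a|$ and apply lemma \ref{lem:angle}.
\end{proof}

\subsection{Trace class norms of polynomial size}
The norm of $G_j$ in $L^2(\nu_d)$ is of order $d^{-j/2}$. If $K_d$ grows polynomially, only finitely many terms of $\phi_d$ survive as $d\to\infty$.

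\begin{thm}\label{thm:stairs}
Let $n\ge0$ be an integer, and let $K_d\ge1$ satisfy $K_d^2=o(d^{n+1})$ and $n!K_d^2/d^n\to c\in(0,\infty]$. Then
\[
\lim_{d\to\infty}\Lambda_d(t\sqrt d,K_d)=\Phi_{n,c}(t)\qquad\text{for all }t\in\R.
\]
Consequently $\log M_d(\epsilon,K_d)=d+\Phi_{n,c}^{-1}(1-\epsilon)\sqrt d+o(\sqrt d)$ for fixed $0<\epsilon<1$.
\end{thm}
\begin{proof}
We begin with the upper bound. Pass to a subsequence along which $\Lambda_d(t\sqrt d,K_d)$ tends to its upper limit, and take $a_d,\phi_d$ from proposition \ref{prop:reduce}. Then $a_d/\sqrt d\to t$. Moreover
\begin{equation}\label{eq:tail}
\Big\|\sum_{j\ge2n+2}\alpha_jG_j\Big\|_{L^2(\nu_d)}\le\frac{K_d^2}{\sqrt{D_{2n+2}}}\longrightarrow0.
\end{equation}
Let $Q_d(\xi)=\sum_{j\le2n+1}\alpha_jG_j(\xi/\sqrt d)$, and let $w_d$ be the density of $\xi=\sqrt d\,\theta$ under $\nu_d$. It is proportional to $(1-\xi^2/d)_+^{(d-3)/2}$. Thus $w_d\to\Phi'$ locally uniformly, and $w_d$ is bounded by a fixed multiple of $e^{-\xi^2/4}$ for $d\ge6$.

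Since $\phi_d\ge0$, \eqref{eq:tail} shows that the negative part of $Q_d$ satisfies $\int(Q_d)_-w_d\,d\xi\to0$. Also $\int Q_dw_d\,d\xi=\alpha_0\le1$. The polynomials $Q_d$ are therefore bounded in $L^1([-1,1])$, and along a further subsequence they converge coefficientwise to a polynomial $Q$ of degree at most $2n+1$. Dominated convergence and \eqref{eq:tail} give
\[
Q\ge0\text{ on }\R,\qquad\int_\R Q\,d\Phi\le1,\qquad\limsup_{d\to\infty}\Lambda_d(t\sqrt d,K_d)\le\int_{-\infty}^tQ\,d\Phi.
\]
A polynomial that is nonnegative on $\R$ is the squared modulus of a complex polynomial. Hence $Q=|P|^2$ with $P=\sum_{j\le n}c_jH_j$ and $\sum|c_j|^2\le1$. Comparing leading coefficients, we find
\[
\frac{\sqrt{(2n)!}}{n!}|c_n|^2=\int_\R QH_{2n}\,d\Phi=\lim\int_\R Q_d(\xi)\tilde G_{2n}(\xi/\sqrt d)\,w_d(\xi)\,d\xi=\lim\frac{\alpha_{2n}}{\sqrt{D_{2n}}}.
\]
As $|\alpha_{2n}|\le K_d^2$ and $D_{2n}\sim d^{2n}/(2n)!$, this gives $|c_n|^2\le c$. So $P$ is admissible in \eqref{eq:Phin}, which proves the upper bound.

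For the lower bound let $P=\sum_{j\le n}c_jH_j$ be admissible in \eqref{eq:Phin}, let $0<\beta<1$, and put
\[
S=\beta\sum_{j=0}^n(-1)^jc_jN_j^{-1/2}\Pi_j.
\]
By lemma \ref{lem:radial}, $\|S\|_{\hs}\le1$ and $n!\|S\|_{\tco}^2/d^n\to\beta^2|c_n|^2<c$. Thus $\|S\|_{\tco}\le K_d$ for large $d$. The variables $(Z_d-d)/\sqrt d$ converge in law to a standard Gaussian, and each of their moments is bounded. Lemma \ref{lem:radial} and the convergence of the Laguerre polynomials to $H_j$ therefore give
\[
\iint_{B(d+t\sqrt d)}|\F_WS|^2\,dz\longrightarrow\beta^2\int_{-\infty}^t|P|^2\,d\Phi.
\]
Use \eqref{eq:ball} and let $\beta\to1$.

Finally, the admissible set in \eqref{eq:Phin} is compact. It contains $P=1$, because $c\ge1$ when $n=0$. It follows that $\Phi_{n,c}$ is continuous, with limits $0$ and $1$ at $\mp\infty$. It is strictly increasing because a maximizer is a nonzero polynomial. The statement on $M_d$ now follows from \eqref{eq:LM}.
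\end{proof}

\begin{exmp}
For $c\ge1$ the last condition in \eqref{eq:Phin} is void, and $\Phi_{n,c}(t)$ is the largest eigenvalue of the matrix $(\int_{-\infty}^tH_iH_j\,d\Phi)_{0\le i,j\le n}$. In this case
\[
\Phi_{0,c}(t)=\Phi(t),\qquad\Phi_{1,c}(t)=\Phi(t)+\frac{\sqrt{t^2+4}-t}2\,\Phi'(t).
\]
Take $t=0$ and $\|S\|_{\hs}\le1$. In the limit, the largest energy that a set of measure $e^d$ can carry is $1/2$ whenever $K_d^2=o(d)$. It is $1/2+1/\sqrt{2\pi}\approx0.899$ whenever $d\ll K_d^2\ll d^2$.
\end{exmp}

\subsection{Trace class norms of superpolynomial size}
In the remaining subexponential range the degree of the relevant polynomials tends to infinity, and the second term no longer depends on $\epsilon$.

\begin{thm}\label{thm:super}
Suppose that $\kappa_d=\log K_d^2$ satisfies $\kappa_d/\log d\to\infty$ and $\kappa_d=o(d)$. Put $n_d=\kappa_d/\log(d/\kappa_d)$. For fixed $0<\epsilon<1$,
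\[
\log M_d(\epsilon,K_d)=d-(2+o(1))\sqrt{d\,n_d}.
\]
\end{thm}
\begin{proof}
We have $n_d\to\infty$, $n_d=o(d)$ and $\log(d/n_d)\sim\log(d/\kappa_d)\to\infty$. Fix $\beta>0$ and put $m=\lfloor\beta n_d\rfloor$ and $b_d=-2\beta\sqrt{d\,n_d}$. For every constant $A>0$,
\begin{equation}\label{eq:size}
m\log(Ad/m)\sim\beta\kappa_d.
\end{equation}
By \eqref{eq:LM} it suffices to show that $\Lambda_d(b_d,K_d)$ tends to $0$ if $\beta>1$ and to $1$ if $\beta<1$.

Let $\beta>1$, and take $a_d,\phi_d$ from proposition \ref{prop:reduce}. Then $a_d\sim b_d$, since
\[
\frac{d^{1/3}\kappa_d^{2/3}}{\sqrt{d\,n_d}}=\Big(\frac{\kappa_d}d\Big)^{1/6}\sqrt{\log(d/\kappa_d)}\longrightarrow0.
\]
For $\theta,y\in[-1,1]$ we have $\theta^2+(1-\theta^2)y^2\le\min(1,\theta^2+y^2)$. So \eqref{eq:laplace} gives, for all $j\ge2m$,
\[
|G_j(\theta)|\le\Psi(\theta):=\int(\theta^2+y^2)^m\,d\nu_{d-1}(y).
\]
The polynomial $q=\sum_{j<2m}\alpha_jG_j+K_d^2\Psi$ therefore has degree $2m$ and satisfies $q\ge\phi_d\ge0$ on $[-1,1]$. From $(\theta^2+y^2)^m\le2^{m-1}(\theta^{2m}+y^{2m})$ and lemma \ref{lem:moments} for the constant polynomial we get
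\[
\int q\,d\nu_d\le1+e^{\kappa_d}\Big(\frac{8m}{d-1}\Big)^m=1+o(1),
\]
where the last step uses \eqref{eq:size} and $\beta>1$. For each fixed $l$, Markov's inequality and lemma \ref{lem:moments} now yield
\[
\int_{\{\theta\le a_d/d\}}\phi_d\,d\nu_d\le\Big(\frac d{a_d}\Big)^{2l}\int\theta^{2l}q\,d\nu_d\le\Big(\frac{4(m+l)d}{a_d^2}\Big)^l(1+o(1))\longrightarrow\beta^{-l}.
\]
Since $l$ is arbitrary, $\Lambda_d(b_d,K_d)\to0$.

Now let $\beta<1$ and $l=\lfloor\sqrt m\rfloor$. In lemma \ref{lem:radial} take $c_j=l^{-1/2}$ for $m-l<j\le m$ and $c_j=0$ otherwise. Then $\|S\|_{\hs}=1$, and by \eqref{eq:size}
\[
\|S\|_{\tco}^2\le\sum_{j\le m}N_j=\binom{d+m}m\le\Big(\frac{2ed}m\Big)^m\le K_d^2
\]
for large $d$. Let $P=\sum_jc_j\La_j$, and expand $(s-d+2\sqrt{md})P(s)$ in the $\La_j$ by means of \eqref{eq:lagrec}. Uniformly for $m-l<j\le m$, both square roots in \eqref{eq:lagrec} are $(1+o(1))\sqrt{md}$, while $2j=o(\sqrt{md})$. Hence the four coefficients with indices $m-l$, $m-l+1$, $m$ and $m+1$ are $O(\sqrt{md/l})$. Those in between are uniformly $o(\sqrt{md/l})$, and all others vanish. It follows that
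\[
\E\big[(Z_d-d+2\sqrt{md})^2|P(Z_d)|^2\big]=o(md).
\]
We have $2\sqrt{md}\sim2\sqrt\beta\sqrt{d\,n_d}$ and $\sqrt\beta>\beta$. By Chebyshev's inequality and lemma \ref{lem:radial}, the energy of $\F_WS$ in $B(d+b_d)$ tends to $1$. By \eqref{eq:ball}, so does $\Lambda_d(b_d,K_d)$.
\end{proof}

\begin{rem}
Every sequence $K_d\ge1$ with $\log K_d=o(d)$ has a subsequence that satisfies the hypotheses of theorem \ref{thm:stairs} or of theorem \ref{thm:super}, and both proofs work along subsequences. In this sense the two theorems cover all subexponential trace class norms.
\end{rem}

\section{Localization operators and Cohen's class}

Let $S$ be a positive operator with $\tr(S)=1$. Following \cite{LS}, it defines the Cohen class distribution $Q_S(\psi)(z)=\langle S\pi(z)^*\psi,\pi(z)^*\psi\rangle$ and the mixed-state localization operator $\chi_\Omega\star S$, which is determined by
\[
\langle(\chi_\Omega\star S)\psi,\psi\rangle=\iint_\Omega Q_S(\psi)\,dz.
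\]
Let $\Omega^*$ be the centered ball with the same measure as $\Omega$. The theorem of Nicola and Tilli \cite{NT} says that $\|\chi_\Omega\star S\|\le\iint_{\Omega^*}e^{-\pi|z|^2}dz$ in operator norm when $S=h_0\otimes h_0$. By \cite[Prop.~5.1]{GN} this can fail for other $S$. Our last result shows that the failure is uniformly small in high dimension.

\begin{cor}
There is an absolute constant $C'$ such that, for every $d\ge2$, every $\Omega\subset\Rdd$ of finite measure and every positive $S$ with $\tr(S)=1$,
\[
\|\chi_\Omega\star S\|\le\iint_{\Omega^*}e^{-\pi|z|^2}\,dz+C'\,\frac{\log^{2/3}d}{d^{1/6}}.
\]
In particular, the right hand side bounds $\iint_\Omega|V_\varphi\psi|^2\,dz$ for all unit vectors $\varphi,\psi\in L^2(\Rd)$.
\end{cor}
\begin{proof}
We may assume that $\mu(\Omega)=e^{d+b}$ with $b\in\R$. If $S=\sum_ls_l\,\varphi_l\otimes\varphi_l$ is the spectral decomposition, then $Q_S(\psi)=\sum_ls_l|\F_W(\psi\otimes\varphi_l)|^2$. Hence $\|\chi_\Omega\star S\|\le\Lambda_d(b,1)$. By \eqref{eq:ball} we have $\Omega^*\supset B(d+b)$, so \eqref{eq:clt} gives
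\[
\iint_{\Omega^*}e^{-\pi|z|^2}\,dz\ge\Prob(Z_d\le d+b)\ge\Phi\Big(\frac b{\sqrt d}\Big)-\frac C{\sqrt d}.
\]
The claim follows from the upper bound in \eqref{eq:two}, since $\Phi$ is Lipschitz.
\end{proof}

\end{document}
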